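# Random Best Responses in QoS Satisfaction Games: Near-Linear Convergence on Complete Graphs, Quadratic on Some Unit Disk Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a quality of service (QoS) satisfaction game, each of $N$ wireless users looks for a channel whose congestion it can tolerate. Southwell, Chen and Huang proposed a distributed algorithm for these games, in which a random user that can improve moves to a random best response. They proved that it stops within $O(N^2)$ time slots, and they observed linear growth in simulations. We show that the worst case depends on spatial reuse. When all users interfere with one another, the algorithm reaches a pure Nash equilibrium in $O(N\log^2N)$ expected slots, for arbitrary thresholds, any number of channels and any initial profile. Some such games need $\Omega(N\log N)$ expected slots. If suffering users are given priority and all users start dormant, the worst case in this setting is exactly $\Theta(N\log N)$. With spatial reuse, we construct a game with five channels on a unit disk graph in which the algorithm needs $\Omega(N^2)$ slots with overwhelming probability, whatever the order in which the users update.

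## I. Introduction

Applications such as voice and video work when their data rate is high enough, and they gain little from any surplus. Users running them can share spectrum without an operator: a user stays where it is while its demand is met, and otherwise it changes channel or falls silent. Every change costs a time slot and may displace somebody else. It is therefore important to know how many changes occur before the network settles.

Southwell, Chen and Huang [1] modeled this situation as a *QoS satisfaction game*, and gave a distributed algorithm that finds a pure Nash equilibrium. The algorithm makes two random choices in each slot. A backoff contention selects the user who updates, and that user draws one of its best responses. The guarantee of $4N+3N^2$ slots in [1] uses neither choice, since it holds for every sequence of improvements. The simulations in [1], on randomly scattered users, show a convergence time that grows linearly in $N$.

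In this paper we ask whether this fast convergence belongs to the algorithm or to the simulated instances. An instance could be slow because of *heterogeneity*, as each user has its own tolerance for each channel. It could also be slow because of *spatial reuse*, as different users see different competitors. We show that heterogeneity alone costs only a polylogarithmic number of updates per user. Combined with a very simple pattern of spatial reuse, it can cost a linear number of updates per user.

### A. Related Work

QoS satisfaction games without spatial reuse are singleton congestion games with player-specific utilities, a class introduced by Milchtaich [2]. Ackermann and Röglin [3] studied random best responses in this class. They proved quadratic bounds when each player has two resources and these pairs form a tree or a cycle, and they conjectured superpolynomial time in general. Threshold preferences also appear in group activity selection [4], and in the work of Ackermann et al. [5] on concurrent, round-based load balancing. For the algorithm of [1] with arbitrary thresholds, we know of no published subquadratic bound, even on the complete graph.

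The work closest to our upper bounds concerns jobs whose machines are deleted by an adaptive adversary. This problem was introduced by Bhattacharya, Saranurak and Sukprasert [6]. Fine, Kaplan and Stemmer [7] proved that sending each displaced job to a random surviving machine causes $O(n\log n)$ restarts. The approach of analyzing a fixed deletion order and then taking a union bound over orders should be credited to that line of work. Our Theorem 3 is essentially such a bound, once the game has been reduced to a deletion process.

The algorithm of [1] is not a deletion process, because a channel can reopen to a user that it has driven away. Controlling these reopenings is the main work in Theorem 1. The stages in its proof are adapted from the phases of randomized marking algorithms [8], [9].

On graphs, Papp and Wattenhofer [10] showed that the related minority process can need $\Omega(n^{2-\varepsilon})$ steps from a designed initial coloring, even under the best update order. Our spatial bound is a result of this kind for the richer model of [1]. It is fully quadratic, it holds on a unit disk graph, and it starts with all users dormant.

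### B. Contributions

- *Near-linear convergence without spatial reuse:* On the complete interference graph, the algorithm of [1] converges in $O(N\log^2N)$ expected slots. The bound is independent of the thresholds, the number of channels and the initial profile (Theorem 1).

- *A lower bound within one logarithm:* Some games on the complete graph, with $\lfloor\sqrt N\rfloor$ channels, need $\Omega(N\log N)$ expected slots from the all-dormant profile (Theorem 2).

- *An exact order for a modified backoff:* If suffering users update first, the worst-case expected time on the complete graph, from the all-dormant profile, is $\Theta(N\log N)$ (Theorems 2 and 3).

- *Quadratic time with spatial reuse:* Five channels and ten user locations in the plane suffice to force $\Omega(N^2)$ slots, with probability $1-e^{-\Omega(N)}$, under every contention rule (Theorem 4).

Section II describes the game and the algorithm. Section III treats the complete graph, Section IV treats spatial reuse, and Section V concludes. **The full proofs appear in the Appendix.**

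## II. QoS Satisfaction Game

### A. Game model

We use the interference threshold form of [1]. There are $N\ge2$ **users** and $C$ **channels**. User $n$ has a **threshold** $T_n^c\in\{0,1,\dots,N+1\}$ on channel $c$. In a strategy profile $\boldsymbol x$, user $n$ either occupies a channel $x_n$ or is **dormant** ($x_n=0$). The **congestion** $I^c$ is the number of users on channel $c$.

A user $n$ on channel $c$ is **satisfied** if $I^c\le T_n^c$, and **suffering** otherwise. Satisfied, dormant and suffering users have utilities $1$, $0$ and $-1$. A profile is a **pure Nash equilibrium** if no user can raise its utility by changing its own strategy. Until Section IV all users interfere with one another, that is, the interference graph is complete.

Channel $c$ is **usable** by user $n$ if $T_n^c\ge1$, and **open** to user $n$ if $I^c<T_n^c$. The users that can improve are the suffering users, and the dormant users that have an open channel.

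### B. Key algorithmic concepts

**Definition 1 (Update).** A user that can improve *updates* by moving to a channel drawn uniformly from those open to it. Such an update is a *join*. A suffering user with no open channel updates by becoming dormant.

**Definition 2 (Contention Rule).** In each slot, a contention rule selects one user that can improve, possibly using the history. *Uniform contention* selects uniformly among these users. A rule is *suffering-first* if it selects a suffering user whenever one exists.

**Definition 3 (Convergence Time).** The convergence time $M$ is the number of updates made until a pure Nash equilibrium is reached.

The distributed algorithm of [1, Algorithm 2] is uniform contention, started from the all-dormant profile. By [1, Theorems 1 and 7], we always have $M\le4N+3N^2$, with or without spatial reuse.

A user must join a channel between any two moves to the dormant state. Hence, if $J$ is the total number of joins,
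$$M\le 2J+N.\tag{1}$$

### C. Transformation to an equivalent continuous time form

Give each user an independent Poisson clock of rate one. When a clock rings, its user updates if it can improve, and does nothing otherwise. The resulting sequence of updates has the same law as under uniform contention. In this form every suffering user leaves its channel at rate one, whatever happens on the other channels. We continue to measure convergence by the number of updates.

## III. Convergence Without Spatial Reuse

### A. Near-linear convergence

Suppose for a moment that channels closed to a user permanently, in a fixed order. A random open channel would outlast half of the others with probability about $1/2$, so the user would move $O(\log C)$ times.

This reasoning meets two obstacles. First, the order depends on the users' own choices. Second, channels reopen. For example, let users with thresholds $2,2,3,4$ join a channel in this order. The user with threshold $3$ now suffers and may leave. If a user with threshold $2$ leaves next, the channel is again open to the user with threshold $3$. Our main result shows that the two obstacles have only a small effect.

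**Theorem 1.** *There is an absolute constant $K$ with the following property. Consider any QoS satisfaction game on the complete graph, and any initial profile. Under uniform contention,*
$$\Pr[M>iKN\ln^2N]\le2^{-i}\qquad(i=1,2,\dots).$$
*In particular, $\mathbb E[M]=O(N\log^2N)$.*

The proof is in Appendix A. It begins by showing that once a channel has been closed to a user for a total time of order $\log N$, it is very unlikely to reopen to that user. This lets us summarize a run by a word of length $O(N\log N)$, which records the order in which units of closed time are used up. For each fixed word we obtain an exponential tail bound on the number of joins. The bound is strong enough to be summed over all words.

### B. Linear convergence fails in general

Theorem 1 cannot be improved by more than one logarithmic factor.

**Theorem 2.** *For every sufficiently large $N$, there is a game on the complete graph with $N$ users and $\lfloor\sqrt N\rfloor$ channels in which $\mathbb E[M]=\Omega(N\log N)$ from the all-dormant profile. This holds under uniform contention and under every suffering-first rule.*

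The proof, in Appendix B, takes independent uniform thresholds. Intuitively, each time the number of dormant users falls by a constant factor, a constant fraction of all users must find channels on which they tolerate more congestion.

### C. Giving priority to suffering users

A suffering-first rule needs only a small change to the backoff mechanism of [1]. Suffering users draw their timers from the first half of the contention window, and dormant users draw theirs from the second half. For such rules the upper and lower bounds meet.

**Theorem 3.** *Consider any game on the complete graph, started from the all-dormant profile. Under every suffering-first rule,*
$$\mathbb E[M]=O\big(N\log(1+\min\{C,N\})\big).$$
*By Theorem 2, the worst case over such games is therefore $\Theta(N\log N)$.*

The proof is in Appendix C.

## IV. Spatial QoS Satisfaction Game

In the spatial game of [1], the users are the vertices of an **interference graph**. The congestion that a user experiences on its channel counts only itself and its neighbors on that channel. A channel is open to a user if the user would be satisfied after moving there. Definitions 1–3 are unchanged. In a **unit disk graph**, the users are placed in the plane, and two users are neighbors when their distance is at most a common interference range.

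One might expect Theorem 1 to survive when the users form a bounded number of tight clusters, since each cluster is a complete graph. It does not.

**Theorem 4.** *For every sufficiently large $N$, there is a spatial game with $N$ users and five channels, on a unit disk graph with ten user locations, such that:*

1. *From the all-dormant profile, under every contention rule, $M\ge N^2/500$ with probability $1-e^{-\Omega(N)}$.*
2. *From some initial profile, every sequence of best response updates that reaches a pure Nash equilibrium has length at least $N^2/500$.*

The proof is in Appendix D. Two neighboring groups compete for one channel, and a difference of one unit in their spare tolerance decides which group is fully served. When a group is fully served, it displaces a nearby user. This starts a short chain of moves on other channels, which brings three new interferers next to that group and hands the advantage to its rival. Each reversal costs $\Omega(N)$ updates but uses up only $O(1)$ auxiliary users.

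Thus the quadratic guarantee of [1] has the right order for the distributed algorithm on unit disk graphs, and no redesign of the contention mechanism can improve this order.

## V. Conclusion

We have determined the worst-case expected convergence time of the distributed QoS satisfaction algorithm up to one logarithmic factor on complete graphs, and up to a constant factor on unit disk graphs. It is nearly linear in the first case and quadratic in the second.

Two questions remain open. For uniform contention on the complete graph, we do not know where the worst case lies between $N\log N$ and $N\log^2N$. Our results also do not settle the typical behavior for randomly scattered users, which is the setting simulated in [1].

## Appendix

We use the standard Chernoff and Hoeffding bounds. We also use the maximal inequality $\Pr[\sup_tZ_t\ge y]\le\mathbb E[Z_0]/y$ for a nonnegative supermartingale $Z$.

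### A. Proof of Theorem 1

We first remove the dependence on the number of channels. Call a user **heavy** if it has at least $4N$ usable channels, and **light** otherwise. Let $J_{\rm heavy}$ and $J_{\rm light}$ count the joins made by each kind of user.

**Lemma 1.** *Under any contention rule, at most $2N$ channels are ever occupied, and $\mathbb E[J_{\rm heavy}]\le2N$.*

*Proof.* Consider a channel that is initially empty. Every user that joins it has a positive threshold there, and so leaves only when the congestion is at least two. Once occupied, the channel never becomes empty again. Hence at most $N$ such channels are ever occupied. At most $N$ other channels are occupied initially.

It follows that, at any time, at least half of a heavy user's usable channels have never been occupied. All of these are open to it. So each join by a heavy user enters a never-occupied channel with conditional probability at least $1/2$. This can happen at most $N$ times. $\square$

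For the rest of this subsection we work in continuous time. A **level** is a pair $\lambda=(c,j)$ with $1\le j\le N+1$. It is **closed** when $I^c\ge j$, and **open** otherwise. Its **age** $a_\lambda(t)$ is the total time in $[0,t]$ for which it has been closed. A usable channel $c$ is open to user $n$ exactly when the level $(c,T_n^c)$ is open.

Call user $n$ **low** for $\lambda=(c,j)$ if $T_n^c<j$. Define the **deficit**
$$d_\lambda=|\{n:x_n=c,\ T_n^c<j\}|+\max\{0,\,j-1-I^c\}.$$
Note that $0\le d_\lambda\le\max\{I^c,j-1\}\le N$.

**Lemma 2.** *For every level $\lambda=(c,j)$, the following statements hold.*

1. *The deficit never increases. It falls by one whenever a low user leaves $c$ while $\lambda$ is closed.*
2. *For $H\ge1$, the probability that $\lambda$ is ever open while its age is at least $H$ is at most $Ne^{1-H}$.*

*Proof.* For Statement 1), there are four cases.

- A low user joins $c$. The new congestion is at most $j-1$, so the first term of $d_\lambda$ rises by one and the second falls by one.
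- Any other user joins $c$. The first term is unchanged and the second does not rise.
- A low user leaves $c$. The first term falls by one and the second rises by at most one. If $\lambda$ was closed, the second term stays zero.
- Any other user leaves $c$. It was suffering, so the congestion was at least $j+1$. Neither term changes.

For Statement 2), observe that while $\lambda$ is closed, there are exactly $d_\lambda$ low users on $c$. They all suffer, so the deficit falls at rate $d_\lambda$. While $\lambda$ is open, its age is constant. Thus $d_\lambda e^{a_\lambda}$ is a nonnegative supermartingale with initial value at most $N$. Except with probability $Ne^{1-H}$, we therefore have $d_\lambda=0$ whenever $a_\lambda\ge H-1$.

Suppose this holds and the age reaches $H$. At some earlier moment $\lambda$ was closed with $d_\lambda=0$, so no low user was on $c$. From that moment on, no low user can join, and every departure leaves the congestion at least $j$. Hence $\lambda$ stays closed forever. $\square$

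Next we show that few levels are ever closed. Let $P_c$ be the largest congestion that channel $c$ attains during the run.

**Lemma 3.** *There is an absolute constant $K_0$ such that $\mathbb E[\sum_cP_c]\le K_0N$.*

*Proof.* Let $s_c$ and $f_c$ be the initial and final congestion of $c$. Fix an integer $j>s_c$ and let $\lambda=(c,j)$. Initially $d_\lambda\le j-1$, so this bound always holds.

Suppose the congestion of $c$ reaches $2j$, and consider the first moment at which it does. At most $j-1$ of the $2j$ users present are low. During the next half unit of time, their clocks ring independently, each with probability $1-e^{-1/2}\in(0.39,0.4)$. Let $E_{c,j}$ be the event that the congestion reaches $2j$ and that, in this interval, either more than $j$ of these $2j$ clocks ring, or more than $0.7j$ of the low users' clocks fail to ring. By Hoeffding's inequality,
$$\Pr[E_{c,j}]\le2e^{-j/100}\Pr[P_c\ge1].$$

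If the congestion reaches $2j$ and $E_{c,j}$ does not occur, then $\lambda$ is closed throughout the interval. Every low user whose clock rings leaves, so afterwards $d_\lambda\le0.7j$. Since $d_\lambda\ge j-1-I^c$ and the deficit never increases, we obtain $f_c\ge0.3j-1$.

Now take $j=\lfloor P_c/2\rfloor$. Either $j\le s_c$, or $j\le(f_c+1)/0.3$, or $E_{c,j}$ occurs. In every case,
$$P_c\le2s_c+7f_c+8\cdot\mathbf 1[P_c\ge1]+2\sum_{j>s_c}j\,\mathbf 1[E_{c,j}].$$
Sum over $c$ and take expectations. The lemma follows because $\sum_cs_c\le N$, $\sum_cf_c\le N$, and at most $2N$ channels have $P_c\ge1$. $\square$

We now define the word that summarizes a run. For a light user $n$, let $\Lambda_n=\{(c,T_n^c):T_n^c\ge1\}$. Let $\Lambda$ be the union of these sets, so that $|\Lambda|\le4N^2$. Put
$$H=1+\lceil\ln(32N^3)\rceil,\qquad R=4H\lceil\log_2(4N)\rceil+1.$$
Let $\mathcal G$ be the event that no level of $\Lambda$ is ever open while its age is at least $H$. By Lemma 2, $\Pr[\mathcal G]\ge7/8$.

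A level of $\Lambda$ **ticks** when its age first reaches each of the values $1,2,\dots,H$. Let $\sigma$ be the word over the alphabet $\Lambda$ that lists all ticks in time order, with ties broken by a fixed rule.

**Lemma 4.** *For every fixed word $w$ and every $y\ge0$,*
$$\Pr[\mathcal G,\ \sigma=w,\ J_{\rm light}\ge y]\le8^{NR}\,1.05^{-y}.$$

*Proof.* We may assume that no letter occurs more than $H$ times in $w$.

*1) Stages.* Fix a light user $n$. We divide the positions $0,1,\dots,|w|$ into consecutive **stages**, using only $w$. Suppose a stage begins at position $i$. Let $V$ be the set of levels in $\Lambda_n$ that occur fewer than $H$ times in $w_1\cdots w_i$. The stage ends at the largest $i'\le|w|$ such that $w_{i+1}\cdots w_{i'}$ contains at most $|V|/2$ distinct members of $V$. Let $V^*$ consist of the members of $V$ that do not occur in this subword. Then
$$|V^*|\ge|V|/2.\tag{2}$$
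If $i'<|w|$, the next stage begins at $i'+1$.

We claim that there are at most $R$ stages. For every stage but the last, $V$ is nonempty, and $w_{i+1}\cdots w_{i'+1}$ contains more than $|V|/2$ members of $V$. These subwords are disjoint, and the sets $V$ are nested. Consider the nonfinal stages with $2^r\le|V|<2^{r+1}$. Together they can use fewer than $2^{r+1}H$ occurrences of their levels, and each uses more than $2^{r-1}$. So there are at most $4H$ of them. Since $|V|<4N$, the claim follows.

*2) A weight for each user.* Run the process until the first time $\tau$ at which either the ticks so far are not a prefix of $w$, or some level of $\Lambda$ with age at least $H$ is open. Before $\tau$, the number of ticks so far is a position in $w$. It determines the current stage of user $n$, and hence $V$ and $V^*$. Every channel open to $n$ has its level in $V$.

For $\lambda\in V^*$, let $z_\lambda$ be its age minus the number of its ticks so far. This level has ticked fewer than $H$ times and does not tick during the stage. So $z_\lambda$ is continuous and nondecreasing during the stage, and lies in $[0,1]$. Let $\bar z$ be the average of $z_\lambda$ over $V^*$, and let $\phi$ be the fraction of $V^*$ that is currently closed. If $V$ is empty, set both to zero. Then
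$$d\bar z/dt=\phi.\tag{3}$$

Call user $n$ **sheltered at $\lambda$** if it is on a channel $c$ with $\lambda=(c,T_n^c)\in V^*$. Let $\gamma(z)=1.05-e^z/4$, which is decreasing and lies in $[0.37,0.8]$ for $z\in[0,1]$. Define
$$F_n=\begin{cases}e^{-\bar z}\gamma(z_\lambda),&\text{if $n$ is sheltered at $\lambda$},\\ e^{-\bar z},&\text{otherwise.}\end{cases}$$
Thus $1/8\le F_n\le1$. Let $J_n$ and $r_n$ count the joins and the completed stages of user $n$ so far, and put
$$Y_n=1.05^{J_n}\,8^{-r_n}F_n.$$

*3) The drift.* A change of stage cannot increase $Y_n$. Within a stage, $Y_n$ jumps only when the clock of user $n$ rings. We check that its drift is nonpositive in each of three cases.

- *User $n$ is sheltered and satisfied.* It does not move, and $F_n$ is nonincreasing.

- *User $n$ is sheltered at $\lambda$ and suffering.* Then $\lambda$ is closed, so $z_\lambda$ grows at rate one. A ring multiplies $Y_n$ by at most $1.05/\gamma(z_\lambda)$. The drift divided by $Y_n$ is therefore at most
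$$\frac{\gamma'(z_\lambda)+1.05-\gamma(z_\lambda)}{\gamma(z_\lambda)}=0.$$

- *User $n$ is not sheltered.* A ring that causes no join leaves $Y_n$ unchanged. If the ring causes a join, there are at most $|V|$ choices, and $(1-\phi)|V^*|$ of them give shelter. By (2), the user becomes sheltered with probability at least $(1-\phi)/2$. The expected multiplier of $Y_n$ is then at most
$$1.05\left(1-0.2\cdot\frac{1-\phi}{2}\right)=0.945+0.105\phi\le1+\phi.$$
So rings contribute at most $\phi Y_n$ to the drift. By (3), the factor $e^{-\bar z}$ contributes $-\phi Y_n$.

Let $Z$ be the product of the $Y_n$ over all light users before $\tau$, and let $Z=0$ from $\tau$ on. Two clocks almost surely never ring together. Hence the drift of $Z$, divided by $Z$, is at most the sum of the relative drifts above. The process $Z$ is bounded and has a bounded number of jumps, so it is a nonnegative supermartingale. Also $Z_0\le1$.

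On the event in the lemma, $\tau=\infty$ and $Z$ eventually is at least $1.05^y8^{-NR}$. The maximal inequality completes the proof. $\square$

We can now prove Theorem 1. Only levels $(c,j)$ with $j\le P_c$ can tick, so $|\sigma|\le H\sum_cP_c$. Let $L=\lceil8K_0NH\rceil$. By Lemmas 1 and 3 and Markov's inequality,
$$\Pr[|\sigma|>L]\le\tfrac18,\qquad\Pr[J_{\rm heavy}>16N]\le\tfrac18.$$
There are at most $(4N^2+1)^L$ words of length at most $L$. Lemma 4 gives
$$\Pr[\mathcal G,\ |\sigma|\le L,\ J_{\rm light}\ge y]\le(4N^2+1)^L\,8^{NR}\,1.05^{-y}.$$
Since $L=O(N\log N)$ and $R=O(\log^2N)$, the right side is at most $1/8$ for some $y=O(N\log^2N)$.

Add these three probabilities and the probability that $\mathcal G$ fails. By (1), we obtain $\Pr[M>KN\ln^2N]\le1/2$ for an absolute constant $K$. This holds from every initial profile. Applying it again after each block of $\lfloor KN\ln^2N\rfloor$ updates proves the theorem. $\square$

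### B. Proof of Theorem 2

Users whose thresholds are all zero never move, so we may assume that $N=k^2$ and $C=k$, with $k$ large. All thresholds will lie in $\{1,\dots,k\}$. Thus $I^c\le k$ throughout, and the number of dormant users is $u=\sum_c(k-I^c)$. Write $g_n^c=k+1-T_n^c$ and $\ln^+z=\max\{0,\ln z\}$. Given a congestion vector, call a user **poor** if fewer than $u/(2k)$ channels are open to it.

**Lemma 5.** *For large $k$, there are thresholds with the following properties.*

1. *For each congestion vector in $\{0,\dots,k\}^k$ with $u\ge k^{5/3}$, at most $\sqrt k$ users are poor.*
2. *For each user $n$ and each real $y\in[k^{2/3},5k]$, we have $\sum_c\ln^+(y/g_n^c)\le3y$.*

*Proof.* Draw all thresholds independently and uniformly. For a fixed congestion vector, the number of channels open to a user is a sum of independent indicators, with mean $u/k$. So the users are poor independently, each with probability at most $\exp(-k^{2/3}/8)$. Statement 1) therefore fails with probability at most
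$$(k+1)^k\left(Ne^{-k^{2/3}/8}\right)^{\lceil\sqrt k\rceil}=o(1).$$

For an integer $y$, the sum in Statement 2) has independent terms in $[0,\ln y]$. Its mean is at most $\int_0^y\ln(y/s)\,ds=y$. It exceeds $2y$ with probability at most $\exp(-y/(3\ln y))$. Take a union bound over users and integers $y$, and round real values of $y$ up. Statement 2) then also fails with probability $o(1)$. $\square$

Fix such thresholds. Let $u_t$ and $s_t$ be the numbers of dormant and suffering users after $t$ updates. Under each rule in the theorem, conditionally on the history,
$$\Pr[\text{the next user to update is dormant}]\le\frac{u_t}{u_t+s_t}.\tag{4}$$
Put $\mu_t=\min_{t'\le t}u_{t'}/k$. Let $\tau$ be the first $t$ with $u_t<k^{5/3}$ or $t\ge N\ln N$. Before $\tau$ some dormant user is not poor, so the profile is not an equilibrium. Hence $M\ge\tau$.

Let $W=\lfloor k^{2/3}/4\rfloor$. At each time $t<\tau$ that is a multiple of $W$, we permanently **flag** all users that are currently poor. At most $\sqrt k\,(2+N\ln N/W)=o(N)$ users are ever flagged. One update closes at most one channel to a given user. So at every time $t<\tau$, each unflagged user has at least $\mu_t/2-W\ge\mu_t/4$ open channels.

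Consider the function
$$\Psi_t=N\ln\mu_t-4\sum_{n\text{ unflagged},\ x_n\ne0}\ln^+\frac{5\mu_t}{g_n^{x_n}}.$$
We claim that its expected decrease in one update before $\tau$ is at most $248$. We first replace $\mu_t$ by $\mu_{t+1}$, then move the updating user, and finally add any new flags. The last step cannot decrease $\Psi$.

*1) Changing $\mu_t$.* A change occurs only if $u_t=k\mu_t$ and a dormant user updates. Then $\ln\mu$ falls by some $\delta\le2/u_t$, and no term of the sum increases.

Suppose that $u_t+s_t\ge N/4$. By (4), the expected decrease of $\Psi$ is at most $(4u_t/N)\cdot N\cdot(2/u_t)=8$.

Otherwise, more than $3N/4$ users are satisfied. Fewer than $k/4$ channels have $k-I^c>4\mu_t$, and they hold at most $N/4$ users. Every satisfied user on another channel has $g_n^{x_n}\le4\mu_t+1\le5\mu_{t+1}$. At least $N/4$ of these users are unflagged, and each of their terms falls by exactly $\delta$. So in this case $\Psi$ does not decrease.

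*2) Moving the user.* Removing the user's old term cannot decrease $\Psi$. If the user is unflagged, it chooses uniformly among at least $\mu_t/4$ channels. By Lemma 5, its new term has expectation at most $15\mu_t/(\mu_t/4)=60$. The expected decrease of $\Psi$ is thus at most $240$, which proves the claim.

Now $\Psi_0=N\ln k$ and $\Psi_\tau\le N\ln\mu_\tau\le N\ln k$. Let $p=\Pr[u_\tau<k^{5/3}]$. Since $\tau$ is bounded, the claim gives
$$248\,\mathbb E[\tau]\ge\mathbb E[\Psi_0-\Psi_\tau]\ge\tfrac p3N\ln k.$$
We also have $\mathbb E[\tau]\ge(1-p)N\ln N$. One of $p$ and $1-p$ is at least $1/2$, so $\mathbb E[M]=\Omega(N\log N)$. $\square$

### C. Proof of Theorem 3

Let $h_c=I^c-1$ if channel $c$ holds a suffering user, and let $h_c=I^c$ otherwise. We claim that the following always hold: at most one channel holds suffering users, every user on a channel $c$ has threshold at least $h_c$ there, and no $h_c$ ever decreases.

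We argue by induction. If some channel $c$ holds suffering users, one of them updates next. Its departure lowers the congestion to $h_c$, so nobody suffers any longer and $h_c$ is unchanged. Thus every arrival is into a profile with no suffering users. An arrival on a channel $c'$ either leaves everybody satisfied and raises $h_{c'}$ by one, or creates suffering users on $c'$ and leaves $h_{c'}$ unchanged. In both cases the claim is preserved.

It follows that the channels open to an updating user $n$ are exactly those with $h_c<T_n^c$. This set only shrinks. Moreover, a user suffers on $c$ only if $h_c\ge T_n^c$.

Let $C'\le\min\{C,4N^2\}$ be the number of channels usable by some light user. By Lemma 1 and (1), we may assume that $C'\ge1$. List the increments of $h_c$ on these channels in time order. Since $\sum_ch_c\le N$, this gives one of at most $(C'+1)^N$ words.

Fix such a word $w$. For each light user $n$, order its usable channels $c$ by the position of the $T_n^c$-th occurrence of $c$ in $w$. Channels with no such occurrence come last, in a fixed order. Call a join among $v$ open channels **lucky** if it selects one of the last $\lceil v/2\rceil$ of them. Each join by a light user is lucky with conditional probability at least $1/2$. Hence, counting only joins by light users,
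$$(4/3)^{\#\text{joins}}\;2^{-\#\text{lucky joins}}$$
is a supermartingale.

Suppose the run produces the word $w$. After a lucky join among $v$ channels, the user moves again only when its channel, and all earlier channels in its order, have left the shrinking set. Fewer than $v/2$ channels then remain. So each light user makes at most $1+\log_2C'$ lucky joins. The maximal inequality and a union bound over $w$ give
$$\Pr[J_{\rm light}\ge y]\le(C'+1)^N(2C')^N(3/4)^y.$$
Thus $\mathbb E[J_{\rm light}]=O(N\log(1+C'))$. Lemma 1 and (1) finish the proof. $\square$

### D. Proof of Theorem 4

*1) The game.* Let $m$ be the largest even integer with $21.5m\le N$. We use two **groups** $A,A'$ and ten **pools**, as in the table. Each pool user has threshold $N+1$ on its second channel. All unlisted thresholds are zero. Any leftover users have only zero thresholds and are placed with $A$.

| Users | Number | Location | First channel | Threshold there | Second channel |
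|---|---|---|---|---|---|
| $A$ | $6m$ | $(-5,0)$ | 1 | $10m+1$ | none |
| $S$ | $m/2$ | $(-2,9)$ | 1 | $7m-1$ | 2 |
| $Q$ | $m$ | $(-5,0)$ | 2 | $m/2$ | 3 |
| $X_1,X_2,X_3$ | $m$ each | $(-2,-9),\ (-12,6),\ (-12,-6)$ | 3 | $m$ | 1 |
| $A'$ | $6m$ | $(5,0)$ | 1 | $10m$ | none |
| $S'$ | $m$ | $(2,-9)$ | 1 | $7m$ | 4 |
| $Q'$ | $m$ | $(5,0)$ | 4 | $m$ | 5 |
| $X'_1,X'_2,X'_3$ | $m$ each | $(2,9),\ (12,-6),\ (12,6)$ | 5 | $m$ | 1 |

The interference range is $10.1$. The location of $A$ is then adjacent to those of $A',S,X_1,X_2,X_3$, and the location of $A'$ is adjacent to those of $A,S',X'_1,X'_2,X'_3$. The only other adjacent locations are those of $S$ and $X'_1$, and those of $S'$ and $X_1$.

Give each pool $P$ a **predecessor** $P^-$ according to the following arrows, each of which points from a predecessor to its successor:
$$S\to Q\to X_i,\qquad X_1\to S'\to Q'\to X'_i,\qquad X'_1\to S\qquad(i=1,2,3).$$
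On its first channel, a member of $P$ can meet members of $P$, and members of $P^-$ that are on their second channel. In addition, $S$ meets $A$ and $S'$ meets $A'$. It can meet nobody else.

Let $a$ and $a'$ be the numbers of active users in $A$ and $A'$. These users are mutually adjacent, so their thresholds ensure that we always have
$$a+a'\le10m+1.\tag{5}$$

*2) The random choices.* A pool user is always satisfied on its second channel. So it never returns to the dormant state, and it never leaves its second channel. The only random channel choice in the game occurs at a pool user's first update, if both of its channels are open. We decide this choice in advance by a fair coin, with heads meaning the first channel.

Call a pool user **unspent** if its coin shows heads and it is not on its second channel. Let $w_P$ be the number of unspent members of $P$. This number never increases. With probability $1-e^{-\Omega(m)}$, the initial values satisfy
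$$0.24m\le w_S^0\le0.26m,\qquad0.49m\le w_P^0\le0.51m\quad(P\ne S).\tag{6}$$
Assume (6). The rest of the argument is deterministic, and it holds for every update order.

At most $w_P$ members of $P$ are on their first channel, and at most $|P|-w_P$ are on their second. Both bounds are equalities if no member of $P$ is dormant. So the congestion that an unspent member of $P$ has, or would have, on its first channel is at most $w_P+|P^-|-w_{P^-}$, plus $a$ if $P=S$, and plus $a'$ if $P=S'$. Comparing with the thresholds, $w_P$ can fall only when
$$\begin{cases}w_S-w_{X'_1}\ge6m-a,&\text{if }P=S,\\ w_{S'}-w_{X_1}>6m-a',&\text{if }P=S',\\ w_P>w_{P^-},&\text{otherwise.}\end{cases}\tag{7}$$
At an equilibrium no pool user is dormant or suffering. There the congestion bound is exact, so (7) fails for every pool with $w_P>0$.

By (7), at all times
$$w_P\ge\min\{w_P^0,\,w_{P^-}\}\qquad(P\ne S).\tag{8}$$
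Following predecessors back to $S$ and using (6), we also have
$$w_P\ge w_S\qquad\text{for every pool }P.\tag{9}$$

*3) The run ends with $w_S=0$.* Suppose instead that it ends at an equilibrium with $w_S=w>0$. By (9), every $w_P$ is positive, so (7) fails for every pool. Together with (9), this gives $w_Q=w_{X_i}=w$ for all $i$. Write $w'=w_{S'}\ge w$.

Let $b$ and $b'$ be the numbers of pool users on channel 1 that are adjacent to $A$ and to $A'$, respectively. Both are at most $4m$, and
$$b=w+3(m-w)=3m-2w,\qquad b'=w'+\sum_{i=1}^3(m-w_{X'_i}).$$
If $w'\le0.49m$, then (8) and the failure of (7) give $w_{Q'}=w_{X'_i}=w'$, so $b'=3m-2w'$. If $w'>0.49m$, then (8) gives $w_{X'_i}\ge0.49m$, so $b'\le2.04m$, while $b\ge2.48m$. This leaves two cases.

- *Case $w'=w$.* Here $b=b'$ and $w_{X'_1}=w$. Suppose some member of $A$ is dormant. Then $a+a'+b\ge10m+1$, so any active member of $A'$ would suffer. Hence $a'=0$ and $a>6m$, which is impossible. Therefore $a=6m$, and (7) holds for $S$. This is a contradiction.

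- *Case $w'>w$.* Here $b\ge b'+2$. Suppose some member of $A'$ is dormant. Then $a+a'+b'\ge10m$, so any active member of $A$ would suffer. Hence $a=0$ and $a'\ge6m$, although a member of $A'$ is dormant. Therefore $a'=6m$, and (7) holds for $S'$. This is again a contradiction.

*4) Each decrease of $w_S$ is expensive.* By (7) and (9), $w_S$ can fall only when $a=6m$ and $w_{X'_1}=w_S$. Fix $1\le w<w_S^0$. Let $t_1$ be the update at which $w_S$ falls from $w+1$ to $w$, and let $t_2$ be the update at which it falls from $w$ to $w-1$. Both exist by Step 3), and $a=6m$ at both.

Just before $t_1$, we have $w_{S'}\ge w+1$ by (9). Just before $t_2$, we have $w_{X'_1}=w<0.49m$, and two applications of (8) give $w_{S'}\le w$. So $w_{S'}$ falls from $w+1$ to $w$ at some update between $t_1$ and $t_2$. At that update $w_{X_1}\ge w$ by (9), so (7) forces $a'=6m$. By (5), we then have $a\le4m+1$.

Thus $a$ travels from $6m$ to at most $4m+1$ and back between $t_1$ and $t_2$. This takes at least $4m-2$ updates. Summing over $w$, we obtain
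$$M\ge(0.24m-1)(4m-2)\ge N^2/500$$
for large $N$. This proves Statement 1).

For Statement 2), fix coins that satisfy (6). Start each pool user on the channel named by its coin, and start $A$ and $A'$ dormant. Inequality (5) and the deterministic arguments of Steps 2)–4) apply unchanged to every sequence of best responses from this profile. $\square$
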